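# Sharp mixing conditions for an over-parametrized deep neural network regression estimate learned by gradient descent

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the regression estimate of Kohler, Krzyżak and Molinero Römer: a logistic network of polynomial size, here with at least two hidden layers, which is trained by gradient descent and then truncated. For $(p,C)$-smooth regression functions, subgaussian responses and exponentially $\beta$-mixing data on a $d^*$-dimensional Lipschitz manifold, it is known to attain the rate $n^{-2p/(2p+d^*)+\epsilon}$. We determine its worst-case expected $L_2$ error, up to logarithmic factors, for every decay rate of the mixing coefficients.

The rate above persists for all designs if and only if the coefficients decay faster than every power of the lag $s$. For designs with a density bounded from above and below on a cube or a compact $C^\infty$ manifold, decay of order $s^{-1+o(1)}$ is necessary and sufficient. The stronger condition is already necessary for independent noise and a uniformly parametrized graph of finite smoothness. In this example, with coefficients bounded by $1/(1+s)$, one redundant input coordinate halves the exponent of the rate.

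*AMS classification:* Primary 62G08; secondary 62G20, 62M10.

*Key words and phrases:* $\beta$-mixing, deep neural networks, gradient descent, lower bounds, manifolds, over-parametrization.

## 1 Introduction

Neural networks are often trained on observations that are recorded over time and whose coordinates are functionally related. We show that these two features together can slow down a network estimate which tolerates each of them separately.

We work in nonparametric regression. From observations $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, distributed like a vector $(X,Y)$ in $\mathbb R^d\times\mathbb R$, one constructs an estimate $m_n$ of $m(x)=\mathbf E\{Y|X=x\}$. Its expected $L_2$ error is
$$
R_n=\mathbf E\int|m_n(x)-m(x)|^2\,\mathbf P_X(dx).
$$

**Definition 1.** A function $m:\mathbb R^d\to\mathbb R$ is *$(p,C)$-smooth* if its partial derivatives of order $k=\lceil p\rceil-1$ exist and are Hölder continuous with exponent $p-k$ and constant $C$.

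For such functions and independent data the optimal rate is $n^{-2p/(2p+d)}$ (Stone (1982)). It improves if the design has lower dimension. We distinguish two kinds of designs.

**Definition 2.** Let $d^*\in\{1,\dots,d\}$.

**a)** The design has *dimension at most $d^*$* if, for some $c>0$ and all $h\in(0,1]$, the support of $X$ meets at most $c\,h^{-d^*}$ cubes of the grid of mesh $h$.

**b)** The design is *regular of dimension $d^*$* if there are finitely many injective $C^\infty$ maps $\Psi_l:[0,1]^{d^*}\to\mathbb R^d$ with two properties. The sets $\Psi_l((0,1)^{d^*})$ are disjoint, and $\mathbf P_X$ lies between two positive multiples of the sum of the images of Lebesgue measure under the $\Psi_l$.

Part a) covers every design on a compact $d^*$-dimensional Lipschitz manifold and, for $d^*=d$, every bounded design. Part b) covers densities bounded from above and below on a cube. It also covers such densities on a compact $C^\infty$ submanifold, as one sees by cutting the simplices of a smooth triangulation into cubes.

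**Definition 3.** Let $\beta(\xi,\zeta)$ be the total variation distance between the joint law of $(\xi,\zeta)$ and the product of its marginals. Set
$$
\beta_s=\sup_k\beta\big((Z_1,\dots,Z_k),Z_{k+s}\big),\qquad
\bar\beta_s=\sup_k\beta\big((Z_1,\dots,Z_k),(Z_i)_{i\ge k+s}\big).
$$
A *mixing bound* is a sequence $1=b_0\ge b_1\ge b_2\ge\dots$ with $b_1>0$ and $b_s\to0$.

Clearly $\beta_s\le\bar\beta_s$. Our upper bounds use only $\beta_s$, and our examples control the classical coefficient $\bar\beta_s$. We consider the following model.

- (A1) $\mathbf E\{e^{cY^2}\}<\infty$ for some $c>0$.
- (A2) $X\in[-a,a]^d$ almost surely, for some $a\ge1$.
- (A3) $m$ is $(p,C)$-smooth.
- (A4) Every $Z_i$ has the law of $(X,Y)$.
- (A5) $(X,Y)$ is independent of $(Z_i)_i$.
- (A6) $\beta_s\le b_s$ for all $s\in\mathbb N$, where $(b_s)$ is a mixing bound.

Kohler, Krzyżak and Molinero Römer (2026a) analyze an over-parametrized network learned by gradient descent in this model. For designs on a $d^*$-dimensional Lipschitz manifold, and for bounded designs with $d^*=d$, they prove
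$$
R_n=O\big(n^{-\frac{2p}{2p+d^*}+\epsilon}\big)\quad\text{for every }\epsilon>0, \tag{1}
$$
provided $b_s$ decays exponentially. They remark that decay like $\exp(-cs^\delta)$ suffices.

We determine how far this assumption can be weakened. For their estimate and $b_s=(1+s)^{-\gamma}$, the worst-case error is, up to logarithmic factors,
$$
n^{-\frac{2p}{2p+d^*}\cdot\min\{\gamma,1\}}\ \text{ for regular designs},\qquad
n^{-\frac{2p}{2p+d^*}\cdot\frac{\gamma}{\gamma+1}}\ \text{ for designs of dimension at most }d^*.
$$
So summable coefficients suffice for (1) in the first case, and no polynomial decay suffices in the second.

For $d^*<d$ the slower rate occurs in a benign-looking example. Here $X_i=(U_i,\psi(U_i),0,\dots,0)$, where $(U_i)$ is stationary with uniform marginal on $[0,1]^{d^*}$ and $\psi$ has finitely many continuous derivatives. The noise is i.i.d. and independent of the design. Neither $\psi$ nor the process depends on $n$, and the lower bound holds for every bounded regression function and all large $n$. For $\gamma\ge1$ and $(p,C)$-smooth $m$, the same network satisfies (1) if it receives only the $U_i$ as inputs.

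### 1.1 Discussion of related results

The closest work is Kohler, Krzyżak and Molinero Römer (2026a), which builds on the i.i.d. analysis of Kohler (2026). For pruned networks and i.i.d. data, Kohler, Krzyżak and Molinero Römer (2026b) replace $n^\epsilon$ by a logarithmic factor. These are upper bounds. Kohler and Krzyżak (2021) show that over-parametrized networks which minimize the empirical risk can generalize badly. Our lower bounds concern an estimate which is nearly optimal for independent data.

Polynomial mixing is harmless in several other settings. Viennet (1997) obtains i.i.d. rates in density estimation under summability conditions on the coefficients. Baraud, Comte and Viennet (2001) treat penalized least squares for $\beta$-mixing designs whose density is bounded from below. Deb and Mukherjee (2024) and Ziemann et al. (2024) give conditions under which empirical risk minimization keeps its i.i.d. rate. None of these papers deals with networks trained by gradient descent.

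Our proofs borrow several ideas.

- Lemma 1 b) is a version of the optimization bound in Kohler, Krzyżak and Molinero Römer (2026a). Lemma 6 refines their coupling argument, which follows Berbee (1979) and Barrera and Gobet (2021).
- We generate products by differentiating with respect to weights, as in Mhaskar (1996), and sample an integral representation, as in Rahimi and Recht (2008).
- We control Gram matrices as in Cohen, Davenport and Leviatan (2013).
- Long holding times are a standard source of slow mixing (Doukhan, Massart and Rio (1994)). Our version resembles the infinite-server model in Cox (1984).
- The instability of polynomial least squares at two nearby design points is classical; see Chapter 10 of Györfi et al. (2002).

### 1.2 Notation

We write $T_\kappa z=\max\{-\kappa,\min\{\kappa,z\}\}$, and $\|\cdot\|$ is the Euclidean or the spectral norm. Set $\langle f,g\rangle_n=\frac1n\sum_{i=1}^nf(X_i)g(X_i)$ and $\|f\|_n^2=\langle f,f\rangle_n$. In these expressions $Y$ stands for the vector of responses.

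The letter $c$ denotes positive constants which do not depend on $n$ and may change from place to place. **We write $u_n\lesssim v_n$ if $u_n\le c(\log n)^cv_n$ for all large $n$**, and $u_n\approx v_n$ if also $v_n\lesssim u_n$. In the proofs $n$ is always sufficiently large.

### 1.3 Outline

Section 2 describes the estimate, Section 3 states the results, and Section 4 proves them. Two lemmas on mixing are proved in the appendix.

## 2 Definition of the estimate

Let $\sigma(x)=1/(1+e^{-x})$. Consider a fully connected network with activation $\sigma$ and $L$ hidden layers of $r$ neurons each. Let $\theta\in\mathbb R^P$ collect its weights and biases, and let $\phi(\theta,x)$ be the output of the first neuron of layer $L$. We call the $r(d+1)$ weights and biases of the first layer *input weights*. For $\mathbf w=(\alpha_k,\theta_k)_{k\le K_n}$ set
$$
f_{\mathbf w}(x)=\sum_{k=1}^{K_n}\alpha_k\,\phi(\theta_k,x),\qquad F_n(\mathbf w)=\|f_{\mathbf w}-Y\|_n^2 .
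$$

In the starting vector $\mathbf w^{(0)}$ all $\alpha_k$ are zero. The input weights are uniform on $[-A_n,A_n]$, where $A_n=c_2n^\tau\log n$, and the remaining weights are uniform on $[-c_1,c_1]$. All of them are independent of each other and of the data. Put
$$
\kappa_n=c_3\log n,\qquad\lambda_n=\frac{c_4}{K_n^{3/2}\kappa_n},\qquad t_n=\Big\lceil\frac{c_5K_n^{3/2}}{\kappa_n}\Big\rceil ,
$$
and define
$$
\mathbf w^{(t+1)}=\mathbf w^{(t)}-\lambda_n\nabla F_n(\mathbf w^{(t)}),\qquad\hat f=f_{\mathbf w^{(t_n)}},\qquad m_n=T_{\kappa_n}\hat f .
$$
The constants $c_1,\dots,c_5>0$ are arbitrary. Throughout we assume that, for some $c_6$ and all large $n$,
$$
L\ge2,\qquad r\ge\max\{d,4\},\qquad0<\tau<1/d^*,\qquad n^{10(r+1)(d+1)}\le K_n\le n^{c_6}. \tag{2}
$$

This is the estimate of Kohler, Krzyżak and Molinero Römer (2026a). Their Theorem 1 uses $\tau=1/(2p+d^*)$ and $r=4\lceil(p+d)^2\rceil\ge4(d+1)$. For $L\ge2$ its lower bound on $K_n$ has an exponent larger than $2.5\,r(r+1)$. Their parameters therefore satisfy (2), except when $d=1$ and $p\le1$, where they take $L=1$.

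## 3 Main results

For a mixing bound $(b_s)$ and real $N\ge1$ set
$$
\Delta(N)=\min_{s\in\mathbb N}\Big(\frac sN+b_s\Big),\qquad\Gamma(N)=\frac1N\sum_{0\le s<N}b_s .
$$
These functions will be evaluated at
$$
N_n=n^{1-\tau d^*},
$$
the average number of observations per cell of side $n^{-\tau}$. For $b_s=(1+s)^{-\gamma}$ we have $\Delta(N_n)\approx N_n^{-\gamma/(\gamma+1)}$ and $\Gamma(N_n)\approx N_n^{-\min\{\gamma,1\}}$.

**Theorem 1.** *Assume (A1)–(A6) and (2).*

**a)** *If the design has dimension at most $d^*$, then $R_n\lesssim n^{-2p\tau}+\Delta(N_n)$.*

**b)** *If the design is regular of dimension $d^*$, then $R_n\lesssim n^{-2p\tau}+\Gamma(N_n)$.*

The next theorem shows that every term in these bounds is needed.

**Theorem 2.** *Fix a mixing bound $(b_s)$ and the numbers $d^*,d,r$. The sequences $(X_i)$ below, and $(\varepsilon_i)$ in b), depend on nothing else. The lower bounds hold for every choice of the remaining parameters satisfying (2). In all cases $Y_i=m(X_i)+\varepsilon_i$, and the data are strictly stationary with $\bar\beta_s\le b_s$ for all $s$.*

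**a)** *Let $d^*<d$. There are an $r$ times continuously differentiable $\psi:\mathbb R^{d^*}\to[0,1]$ and variables $U_i$, each uniform on $[0,1]^{d^*}$, such that $X_i=(U_i,\psi(U_i),0,\dots,0)$ has the following property. Let $m$ be measurable and bounded on $[0,1]^d$. Let the $\varepsilon_i$ be i.i.d., centered, subgaussian, not almost surely zero, and independent of $(X_i)$. Then*
$$
R_n\gtrsim\Delta(N_n).
$$
*For $d^*=d$ the same holds for a sequence $(X_i)$ whose marginal has a density on $[0,1]^d$ bounded by $2$.*

**b)** *There is a sequence $(X_i,\varepsilon_i)$, with $X_i$ uniform on $[0,1]^{d^*}\times\{0\}^{d-d^*}$ and $\varepsilon_i$ a symmetric random sign independent of $X_i$, such that for $m=0$*
$$
R_n\gtrsim\Gamma(N_n).
$$

**c)** *In both examples, the supremum of $R_n$ over all $(p,C)$-smooth $m$ with $|m|\le1$ is $\gtrsim n^{-2p\tau}$.*

**Corollary 1.** *Assume (2) with $\tau=1/(2p+d^*)$, and fix a mixing bound.*

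**a)** *The rate (1) holds for all data satisfying (A1)–(A6) with a design of dimension at most $d^*$ if and only if $b_s=O(s^{-\gamma})$ for every $\gamma>0$.*

**b)** *It holds for all such data with a regular design of dimension $d^*$ if and only if $b_s=O(s^{-\gamma})$ for every $\gamma<1$.*

The graph in Theorem 2 a) lies in the image of the boundary of $[0,1]^{d^*}\times[-1,0]$ under the bi-Lipschitz map $(u,y)\mapsto(u,y+\psi(u),0,\dots,0)$. This image is a compact Lipschitz manifold without boundary. So for $d^*<d$, Corollary 1 a) remains true if only designs on such manifolds are admitted.

**Corollary 2.** *Assume (2) with $d^*<d$, $r\ge p$ and $\tau=1/(2p+d^*)$. Let $b_s=(1+s)^{-\gamma}$ with $\gamma\ge1$, and take the data of Theorem 2 a) with any $(p,C)$-smooth $m$. Then*
$$
R_n\approx n^{-\frac{2p}{2p+d^*}\cdot\frac\gamma{\gamma+1}} .
$$
*The estimate with the same parameters, computed from $(U_i,Y_i)_{i\le n}$, has expected $L_2$ error $\lesssim n^{-2p/(2p+d^*)}$.*

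**Remark 1.** Our lower bounds concern this estimate and are not minimax bounds. Corollary 2 shows that in the example the loss is caused by the estimate.

**Remark 2.** No other $\tau\in(0,1/d^*)$ removes the loss. For $b_s=(1+s)^{-\gamma}$, Theorem 2 a) and c) give a worst-case error $\gtrsim n^{-2p/(2p+d^*+2p/\gamma)}$ for each such $\tau$. By Theorem 1 a), the choice $\tau=1/(2p+d^*+2p/\gamma)$ attains this rate.

**Remark 3.** The graph in Theorem 2 a) is flat except for many very small bumps. Because $K_n$ is a large power of $n$, the network can magnify the coordinate $\psi(u)$. It thereby gains degrees of freedom which live on a single bump. The process visits the bumps rarely and then stays for a long time. The network fits the noise of a single visit, and the surrounding observations cannot correct it.

## 4 Proofs

We write $K,\kappa,\lambda$ for $K_n,\kappa_n,\lambda_n$. By (2), $K\ge n^{100}$ and $n^d\le K^{1/50}$. Let $E_n$ be the event that $|Y_i|\le\kappa$ for all $i\le n$. Under (A1) and (A4),
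$$
\mathbf P(E_n^c)\le cn\,e^{-c\kappa^2}\le n^{-2}.
$$

### 4.1 Neural network optimization

For $\alpha\in\mathbb R^K$ put $g_\alpha=\sum_k\alpha_k\phi(\theta_k^{(0)},\cdot)$. Part c) of the next lemma provides approximate normal equations, on which the lower bounds rest.

**Lemma 1.** *There is a constant $R\ge1$ such that on $E_n$, for every starting vector and all $\alpha$ with $\|\alpha\|\le1$,*

**a)** $\|\mathbf w^{(t)}-\mathbf w^{(0)}\|\le R$ *for $t\le t_n$, and* $\|\hat f-Y\|_n\le\kappa$;

**b)** $\|\hat f-Y\|_n^2\le\|g_\alpha-Y\|_n^2+c\kappa^2\|\alpha\|^2$;

**c)** $|\langle\hat f-Y,g_\alpha\rangle_n|\le c\kappa^2\|\alpha\|$.

**Proof.** We have $c_4c_5\le\kappa^2\lambda t_n\le2c_4c_5$ and $F_n(\mathbf w^{(0)})\le\kappa^2$. Set $R=1+2\sqrt{c_4c_5}$, and let $\mathcal B$ be the ball of radius $R+1$ around $\mathbf w^{(0)}$.

All derivatives of $\sigma$ are bounded, and the input weights enter the $\theta$-derivatives of $\phi$ only through arguments of $\sigma$ and its derivatives. Hence each $\theta$-derivative of $\phi$ is bounded as long as $x$ and the other weights are bounded. Moreover, the Hessian of $\mathbf w\mapsto f_{\mathbf w}(x)$ is block diagonal with blocks of fixed size. So for $\mathbf w\in\mathcal B$ and $x\in[-a,a]^d$,
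$$
|f_{\mathbf w}(x)|+\|\nabla f_{\mathbf w}(x)\|\le c\sqrt K,\qquad\|\nabla^2f_{\mathbf w}(x)\|\le c. \tag{3}
$$
It follows that on $\mathcal B$ we have $\|\nabla F_n\|+\|\nabla^2F_n\|\le cK$ and $\nabla^2F_n\succeq-c\sqrt{F_n}\,I$.

a) Suppose the iterates up to time $t<t_n$ are within distance $R$ of $\mathbf w^{(0)}$. Since $\lambda K\to0$, the next step stays in $\mathcal B$, and Taylor's formula gives
$$
F_n\big(\mathbf w^{(t)}-u\lambda\nabla F_n(\mathbf w^{(t)})\big)\le F_n(\mathbf w^{(t)})-\tfrac{u\lambda}2\|\nabla F_n(\mathbf w^{(t)})\|^2\qquad(0\le u\le1). \tag{4}
$$
Summing over the steps gives $\lambda\sum_{s\le t}\|\nabla F_n(\mathbf w^{(s)})\|^2\le2\kappa^2$. The Cauchy–Schwarz inequality then yields $\|\mathbf w^{(t+1)}-\mathbf w^{(0)}\|^2\le2\lambda t_n\kappa^2\le R^2$. Induction proves a), and (4) shows that $F_n\le\kappa^2$ on all segments between consecutive iterates.

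b) Let $\mathbf w^*$ be $\mathbf w^{(0)}$ with outer weights $\alpha$. By convexity of the square and (3),
$$
F_n(\mathbf w^*)\ge F_n(\mathbf w^{(t)})+\langle\nabla F_n(\mathbf w^{(t)}),\mathbf w^*-\mathbf w^{(t)}\rangle-c\kappa\|\mathbf w^*-\mathbf w^{(t)}\|^2 .
$$
We may assume that $\zeta=F_n(\mathbf w^{(t_n)})-F_n(\mathbf w^*)$ is positive. Expanding the square and using (4), we get
$$
\|\mathbf w^{(t+1)}-\mathbf w^*\|^2\le(1+c\kappa\lambda)\|\mathbf w^{(t)}-\mathbf w^*\|^2-2\lambda\zeta .
$$
Iteration gives $2\lambda t_n\zeta\le e^{c\kappa\lambda t_n}\|\alpha\|^2$, which proves b).

c) We have $\nabla F_n(\mathbf w^{(t+1)})=(I-\lambda H_t)\nabla F_n(\mathbf w^{(t)})$, where $H_t$ is the mean Hessian on the segment between the two iterates. Since $-c\kappa I\preceq H_t\preceq\lambda^{-1}I$, one step increases the norm of the gradient at most by the factor $1+c\kappa\lambda$. By the summed form of (4), some iterate has squared gradient norm at most $2\kappa^2/(\lambda t_n)\le c\kappa^4$. Hence $\|\nabla F_n(\mathbf w^{(t_n)})\|\le c\kappa^2$.

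The partial derivatives with respect to the outer weights now give
$$
\Big|\Big\langle\hat f-Y,\sum_k\alpha_k\phi(\theta_k^{(t_n)},\cdot)\Big\rangle_n\Big|\le c\kappa^2\|\alpha\| .
$$
The sum differs from $g_\alpha$ by at most $c\sum_k|\alpha_k|\,\|\theta_k^{(t_n)}-\theta_k^{(0)}\|\le cR\|\alpha\|$. Together with a) this proves c). $\square$

### 4.2 Neural network approximation

Let $\mathcal G_n$ be the set of entire functions $G$ on $\mathbb C^d$ which are real on $\mathbb R^d$ and satisfy $|G|\le K^{1/8}$ on $\mathcal R^d$, where
$$
\mathcal R=\{z\in\mathbb C:|\operatorname{Re}z|\le a+2,\ |\operatorname{Im}z|\le\pi n^{-\tau}\}.
$$

**Lemma 2.** *Let $\theta$ be distributed like $\theta_1^{(0)}$. For all large $n$ and every $G\in\mathcal G_n$ there is a measurable $\omega:\mathbb R^P\to[-K^{1/4},K^{1/4}]$ with*
$$
|\mathbf E\{\omega(\theta)\phi(\theta,x)\}-G(x)|\le K^{-1/2}\qquad(x\in[-a,a]^d).
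$$

**Proof.** In the *first step* we represent $G$ by products of sigmoids. Set $B=n^\tau$ and
$$
W(z)=\sqrt{\frac{\log K}\pi}\int_{-a-1}^{a+1}e^{-(z-v)^2\log K}\,dv .
$$
On $\mathcal R$ we have $|W(z)|\le2W(\operatorname{Re}z)\le2$. The Gaussian tail bound gives $|1-W|\le1/K$ on $[-a,a]$, and $|W|\le2/K$ on the vertical sides of $\mathcal R$.

For $x\in[-a,a]$, the only pole of the kernel $z\mapsto B/(1-e^{-B(z-x)})$ in $\mathcal R$ is $z=x$, with residue one. On the vertical sides the kernel has modulus at most $2B$. At $z=v\pm i\pi/B$ it equals $B\sigma(B(v-x))$.

Apply the residue theorem with this kernel, in each variable, to $G(z)\prod_jW(z^{(j)})$. The terms involving a vertical side are $O(B^dK^{-7/8})$. Taking real parts, we obtain for $x\in[-a,a]^d$
$$
G(x)=\int_{[-a-2,a+2]^d}\varrho(v)\prod_{j=1}^d\sigma\big(B(v^{(j)}-x^{(j)})\big)\,dv+O(B^dK^{-7/8}), \tag{5}
$$
where $\varrho$ is continuous and $|\varrho|\le cB^dK^{1/8}$.

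In the *second step* we express the product by $\phi$. Define a weight vector $\theta(v)$ as follows.

- Neuron $j\le d$ of layer 1 computes $\sigma(B(v^{(j)}-x^{(j)}))$.
- The first neuron of layer 2 has bias $y_0$, to be chosen below.
- In layers $3,\dots,L$, the first neuron receives the first neuron of the preceding layer with weight $c_1/2$.
- All other weights are zero.

Let $y_1,\dots,y_d$ be the weights from the first $d$ neurons of layer 1 to the first neuron of layer 2. As a function of these weights, $\phi$ equals
$$
S\Big(y_0+\sum_jy_j\,\sigma\big(B(v^{(j)}-x^{(j)})\big)\Big)
$$
with a fixed bounded, nonconstant, real analytic $S$. Such an $S$ is not a polynomial, so we can choose $|y_0|\le c_1/2$ with $S^{(d)}(y_0)\ne0$. With $\partial=\partial_{y_1}\cdots\partial_{y_d}$, the product in (5) equals $\partial\phi(\theta(v),x)/S^{(d)}(y_0)$.

In the *third step* we smooth in $\theta$. Put $M=100(P+d)$ and $h=K^{-1/M}$. Fix $\chi\in C_c^\infty((-1,1)^P)$ with integral one and vanishing moments of orders $1,\dots,M-1$. Taylor's formula and integration by parts give
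$$
\partial\phi(\theta(v),x)=(-1)^dh^{-P-d}\int\phi(\theta,x)\,(\partial\chi)\Big(\frac{\theta-\theta(v)}h\Big)d\theta+O(1/K).
$$
The integrand is supported in the box from which $\theta_1^{(0)}$ is drawn. This box has volume $cA_n^{r(d+1)}$. Inserting the last formula into (5), we get $G(x)=\mathbf E\{\omega(\theta)\phi(\theta,x)\}+O(B^dK^{-7/8})$ with
$$
|\omega|\le cA_n^{r(d+1)}B^dK^{1/8}h^{-P-d}\le cK^{1/10+1/8+1/100}\le K^{1/4}.
$$
Here we used $A_n,B\le n$ and (2). Since $B^d\le K^{1/50}$, the error term is at most $K^{-1/2}$. $\square$

Lemmas 1 and 2 combine to the following description of the trained network.

**Theorem 3.** *For all large $n$ the following holds. Fix $G\in\mathcal G_n$ and data in $E_n$. With probability at least $1-n^{-2}$ over the initialization,*
$$
|\langle\hat f-Y,G\rangle_n|\le n^{-20}\qquad\text{and}\qquad\|\hat f-Y\|_n^2\le\|G-Y\|_n^2+1/n. \tag{6}
$$

**Proof.** Put $\alpha_k=\omega(\theta_k^{(0)})/K$. Then $\|\alpha\|\le K^{-1/4}\le n^{-25}$. By independence of the $\theta_k^{(0)}$,
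$$
\mathbf E\|g_\alpha-G\|_n^2\le K^{-1/2}+K^{-1}\le2n^{-50}.
$$
So $\|g_\alpha-G\|_n\le n^{-23}$ with probability at least $1-n^{-2}$. In that case Lemma 1 gives the first inequality, and also $\|\hat f-Y\|_n\le\|G-Y\|_n+n^{-20}$. Since $\|\hat f-Y\|_n\le\kappa$, the second inequality follows. $\square$

Next we show that the networks are locally close to polynomials of low degree. Let $\mathcal W_n$ be the set of all $\mathbf w$ within distance $R$ of a possible starting vector. On $E_n$ we have $\mathbf w^{(t_n)}\in\mathcal W_n$. Set
$$
h_n=n^{-\tau}(\log n)^{-2}.
$$

**Lemma 3.** *Let $f=f_{\mathbf w}$ with $\mathbf w\in\mathcal W_n$, or let $f\in\mathcal G_n$. On $[-a-1,a+1]^d$, $f$ has Lipschitz constant at most $cA_n\sqrt K$. On each subcube of side at most $h_n$, it is within $n^{-p-2}$ of a polynomial of degree at most $\lceil\log n\rceil$.*

**Proof.** If $|\operatorname{Im}\zeta|\le\pi/2$, then $|\sigma(\zeta)|\le1$ and $|\sigma'(\zeta)|=|\sigma(\zeta)\sigma(-\zeta)|\le1$. Hence $|\operatorname{Im}\sigma(\zeta)|\le|\operatorname{Im}\zeta|$. The first layer therefore enlarges imaginary parts at most by the factor $d(A_n+R)$, and each later layer at most by $r(c_1+R)$.

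So $f_{\mathbf w}$ is holomorphic and bounded by $R\sqrt K$ on the polydisc of radius $c/A_n$ around each point of $[-a-1,a+1]^d$. The same is true for $f\in\mathcal G_n$. Cauchy's estimate gives the Lipschitz bound.

Let $x_0$ be the center of the subcube and $x$ a point of it. The function $\zeta\mapsto f(x_0+\zeta(x-x_0))$ is holomorphic and bounded by $R\sqrt K$ for $|\zeta|\le c\log n$. At $\zeta=1$, its Taylor remainder after degree $\lceil\log n\rceil$ is at most $R\sqrt K(c\log n)^{-\log n}\le n^{-p-2}$. $\square$

**Lemma 4.** *Let $g$ be a polynomial of degree at most $J\ge1$ on a cube of side $h$ in $\mathbb R^{d^*}$, and let $\|g\|_\infty$ be its maximal modulus there. Its first partial derivatives are bounded on the cube by $2J^2\|g\|_\infty/h$. Moreover, $|g|\ge\|g\|_\infty/2$ on some subcube of side $h/(4d^*J^2)$.*

**Proof.** The first claim is A. A. Markov's inequality (see Timan (1963)), applied on lines parallel to the axes. The second follows by taking a subcube which contains a maximizer of $|g|$. $\square$

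### 4.3 Neural network generalization

In this subsection we assume (A4) and (A6). The following coupling is proved in the appendix.

**Lemma 5.** *Let $s\in\mathbb N$. On an extension of the probability space there are $Z_i^*=(X_i^*,Y_i^*)$, each with the law of $(X,Y)$, such that $\mathbf P\{Z_i\ne Z_i^*\}\le b_s$ and the $Z_i^*$ are independent within each residue class of indices modulo $s$.*

Put $m^\kappa(x)=\mathbf E\{T_\kappa Y|X=x\}$ and $\ell_g(x,y)=|g(x)-T_\kappa y|^2-|m^\kappa(x)-T_\kappa y|^2$. Define
$$
S_n=\sup_{g=T_\kappa f_{\mathbf w},\ \mathbf w\in\mathcal W_n}\Big(\int|g-m^\kappa|^2d\mathbf P_X-\frac2n\sum_{i=1}^n\ell_g(Z_i)\Big)_+ .
$$

**Lemma 6.** *If the design has dimension at most $d^*$, then $\mathbf ES_n\lesssim\Delta(N_n)$.*

**Proof.** By Lemma 3, on the support of $X$ all $f_{\mathbf w}$ with $\mathbf w\in\mathcal W_n$ are within $n^{-2}$ of one linear space of piecewise polynomials. Its dimension is $v_n\lesssim n^{\tau d^*}$. By Theorems 9.4 and 9.5 in Györfi et al. (2002), the empirical $L_1$ covering numbers of $\{T_\kappa f_{\mathbf w}/\kappa\}$ at radii of at least $1/(80n)$ are therefore at most $n^{cv_n}$.

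Let $S'$ be the analogue of $S_n$ for an i.i.d. sample of size $n'\le n$. Theorem 11.4 of the same book gives
$$
\mathbf P\{S'>\kappa^2u\}\le14\,n^{cv_n}e^{-un'/5136}\qquad(u\ge1/n).
$$
Hence $\mathbf ES'\le c\kappa^2v_n(\log n)/n'$.

Now apply Lemma 5. Since $|\ell_g|\le4\kappa^2$, replacing one $Z_i$ by $Z_i^*$ changes $S_n$ by at most $16\kappa^2/n$. After all replacements, $S_n$ is bounded by the average of its analogues for the residue classes, weighted by their sizes. Thus
$$
\mathbf ES_n\le c\kappa^2(\log n)\frac{s\,v_n}n+16\kappa^2b_s .
$$
Minimizing over $s$ completes the proof. $\square$

For regular designs we use a truncated variance bound instead.

**Lemma 7.** *Let $\xi=(\xi^{(1)},\dots,\xi^{(H)})$ be a measurable map from $\mathbb R^{d+1}$ into a product of $H$ Euclidean spaces. Assume $\mathbf E\xi(Z_1)=0$ and $\sum_j\|\xi^{(j)}\|\le B\sqrt H$. Then for every $N\in\mathbb N$,*
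$$
\mathbf E\sum_{j=1}^H\min\Big\{\frac{B^2}H,\Big\|\frac1n\sum_{i=1}^n\xi^{(j)}(Z_i)\Big\|^2\Big\}\le B^2\Big(\frac{32H}n\sum_{s=0}^{N-1}b_s+4b_N\Big).
$$

**Proof.** Let $\mathcal F_i$ be the $\sigma$-field generated by $Z_1,\dots,Z_i$, trivial for $i\le0$. The expected total variation distance between the conditional law of $Z_i$ given $\mathcal F_{i-s}$ and its unconditional law is at most $b_s$. Therefore
$$
\mathbf E\sum_j\big\|\mathbf E\{\xi^{(j)}(Z_i)|\mathcal F_{i-s}\}\big\|\le2B\sqrt H\,b_s. \tag{7}
$$
Write $\xi(Z_i)=\xi_i'+\mu_i$ with $\mu_i=\mathbf E\{\xi(Z_i)|\mathcal F_{i-N}\}$. Then $\|\xi_i'\|\le2B\sqrt H$.

For $s\ge N$ we have $\mathbf E\langle\xi_i',\xi_{i+s}'\rangle=0$. For $0<s<N$ we have $\mathbf E\{\xi'_{i+s}|\mathcal F_i\}=\mathbf E\{\xi(Z_{i+s})|\mathcal F_i\}-\mu_{i+s}$. So (7) gives $|\mathbf E\langle\xi_i',\xi_{i+s}'\rangle|\le8B^2Hb_s$, and this also holds for $s=0$. Consequently
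$$
\mathbf E\Big\|\frac1n\sum_i\xi_i'\Big\|^2\le\frac{16B^2H}n\sum_{s=0}^{N-1}b_s .
$$
In each block use $\min\{u^2,\|x+y\|^2\}\le2\|x\|^2+2u\|y\|$ with $u=B/\sqrt H$. Bounding the contribution of the $\mu_i$ by (7) gives the assertion. $\square$

### 4.4 Proof of Theorem 1

Multiply $m$ by a smooth cutoff which equals one on $[-a,a]^d$ and is supported in $(-a-1,a+1)^d$, and extend the product periodically. By Jackson's theorem (see Timan (1963)) there is a trigonometric polynomial $G$, of degree at most $\lceil n^\tau\rceil$ in each variable, with
$$
|G-m|\le cn^{-p\tau}\quad\text{on }[-a,a]^d .
$$
Each of its terms is bounded by a constant on $\mathcal R^d$. Thus $|G|\le cn^d$ there, and $G\in\mathcal G_n$.

Let $E_n'$ be the event that $E_n$ and (6) hold for this $G$. Its complement has probability at most $2n^{-2}$. By (A1),
$$
\int|m^\kappa-m|^2d\mathbf P_X\le\mathbf E|Y-T_\kappa Y|^2\le1/n .
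$$

**a)** On $E_n'$ truncation does not increase the empirical risk, so
$$
\int|m_n-m^\kappa|^2d\mathbf P_X\le S_n+\frac2n\sum_{i=1}^n\ell_G(Z_i)+\frac2n .
$$
Both sides are always $O(\kappa^2)$ in modulus, and $\mathbf E\ell_G(Z_i)=\int|G-m^\kappa|^2d\mathbf P_X$. Taking expectations and applying Lemma 6 proves a).

**b)** In the *first step* we pass to a linear space. Split each parameter cube of Definition 2 b) into congruent subcubes whose side is a small constant multiple of $h_n$, up to rounding. Call the images of the open subcubes *cells*. There are $H\approx n^{\tau d^*}$ cells, and each has probability between two constant multiples of $1/H$.

Let $\mathcal V$ be the space of functions which on each cell are polynomials of degree at most $c\log n$ in the parameter. On each subcube, replace $\Psi_l$ by its Taylor polynomial of a fixed high order. The Lipschitz constant in Lemma 3 is at most a power of $n$, so the order can be chosen such that $f\circ\Psi_l$ changes by at most $n^{-2}$ for every $f$ in that lemma. Lemma 3 then gives $g_0\in\mathcal V$ and, on $E_n$, $\hat g\in\mathcal V$ with
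$$
|G-g_0|\le1/n\quad\text{and}\quad|\hat f-\hat g|\le1/n\qquad\text{on all cells.}
$$

Let $e^{(j)}$ be the vector formed by an $L_2(\mathbf P_X)$-orthonormal basis of the functions in $\mathcal V$ supported on cell $j$. By Lemma 4, every such function $g$ satisfies $\sup g^2\le\Lambda H\int g^2d\mathbf P_X$, where $1\le\Lambda\lesssim1$. Hence $\|e^{(j)}(x)\|^2\le\Lambda H$.

In the *second step* we show that most cells are well sampled. Apply Lemma 5 with
$$
s=\Big\lfloor\frac n{\Lambda H(\log n)^2}\Big\rfloor .
$$
Then $s\le N_n$ and $s\approx N_n$. Monotonicity gives $sb_s\le N_n\Gamma(N_n)$, so $b_s\lesssim\Gamma(N_n)$.

We use the matrix Chernoff inequality (Tropp (2012), Theorem 1.1). If independent positive semidefinite $k\times k$ matrices have norm at most $B$ and their sum has mean $\mu I$, then the sum is $\succeq\mu I/2$ with probability at least $1-ke^{-\mu/(8B)}$.

Each residue class has at least $\Lambda H(\log n)^2/2$ elements. Apply this inequality and the binomial Chernoff bound to each class and each cell. With probability at least $1-1/n$, every cell $j$ contains at most $cn/H$ of the $X_i^*$ and satisfies $\frac1n\sum_ie^{(j)}(X_i^*)e^{(j)}(X_i^*)^T\succeq I/2$. We work on the intersection of this event with $E_n'$. The complement contributes $O(\kappa^2/n)$ to $R_n$.

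Let $\vartheta$ be the fraction of indices with $Z_i\ne Z_i^*$, so that $\mathbf E\vartheta\le b_s$. Call a cell *bad* if more than $n/(4\Lambda H)$ of these indices have $X_i$ or $X_i^*$ in the cell. There are at most $8\Lambda H\vartheta$ bad cells. Their union therefore has measure at most $c\Lambda\vartheta$, both under $\mathbf P_X$ and under the empirical measure of the $X_i$. Every other cell contains at most $cn/H$ of the $X_i$ and satisfies
$$
\frac1n\sum_{i=1}^ne^{(j)}(X_i)e^{(j)}(X_i)^T\succeq I/4. \tag{8}
$$
Using truncation on the bad cells and (8) on the others, we obtain
$$
\int|m_n-m|^2d\mathbf P_X\le c\big(\kappa^2\Lambda\vartheta+\|\hat g-g_0\|_n^2+n^{-2p\tau}+n^{-2}\big). \tag{9}
$$

In the *third step* we bound $\|\hat g-g_0\|_n$. Let $\Pi$ be the empirical norm of the empirical orthogonal projection of $(T_\kappa Y_i-m^\kappa(X_i))_i$ onto $\mathcal V$. By (6), $\|\hat g-Y\|_n^2\le\|g_0-Y\|_n^2+c\kappa/n$. Expanding the square gives
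$$
\|\hat g-g_0\|_n^2\le2\|\hat g-g_0\|_n\big(\Pi+\|m^\kappa-g_0\|_n\big)+c\kappa/n ,
$$
and therefore
$$
\|\hat g-g_0\|_n^2\le8\Pi^2+8\|m^\kappa-g_0\|_n^2+c\kappa/n. \tag{10}
$$
The second term has expectation at most $c(n^{-2p\tau}+1/n)$.

Set $\xi^{(j)}(x,y)=(T_\kappa y-m^\kappa(x))e^{(j)}(x)$ and $B=2\kappa\sqrt\Lambda$. At most one block of $\xi$ is nonzero at any point, so Lemma 7 applies.

The quantity $\Pi^2$ is a sum of contributions of the cells. Each is at most $4\kappa^2$ times the empirical measure of the cell. If (8) holds, it is also at most $4\|\frac1n\sum_i\xi^{(j)}(Z_i)\|^2$. Hence
$$
\Pi^2\le c\kappa^2\Lambda\vartheta+c\sum_{j=1}^H\min\Big\{\frac{B^2}H,\Big\|\frac1n\sum_i\xi^{(j)}(Z_i)\Big\|^2\Big\}.
$$
By Lemma 7 with $N=\lceil N_n\rceil$, and since $b_N\le\Gamma(N_n)$, the right side has expectation $\lesssim\Gamma(N_n)$. Together with (9) and (10) this proves b). $\square$

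### 4.5 Proof of Theorem 2

Both examples are built from random episodes. Let $\nu$ range over a countable set of *types*, with integer durations $D_\nu\ge2$ and numbers $q_\nu,\rho_\nu\ge0$ such that
$$
q_\nu\le\rho_\nu\,b_{D_\nu-1},\qquad\sum_\nu\rho_\nu\le1/4. \tag{11}
$$
For each type $\nu$ and each $t\in\mathbb Z$, the *episode* $(\nu,t)$ occurs with probability $q_\nu/D_\nu$. If it occurs, it covers the times $t,\dots,t+D_\nu-1$. It carries a random *mark* whose law depends only on $\nu$. Every time also has a private random variable, and these are identically distributed. All these random objects are independent.

An episode *governs* time $i$ if it is the only episode covering $i$. Let $\pi_\nu$ be the probability that a given time is governed by an episode of type $\nu$. The next lemma is proved in the appendix.

**Lemma 8.** *A given time is covered with probability at most $1/4$, and $3q_\nu/4\le\pi_\nu\le q_\nu$. Let $Z_i$ be a fixed measurable function of the private variable of $i$ and, if an episode $(\nu,t)$ governs $i$, of $\nu$, its mark and $i-t$. Then $(Z_i)$ is strictly stationary and $\bar\beta_s\le b_s$.*

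We take $a=1$, and $U_i$ denotes the first $d^*$ coordinates of $X_i$. To localize (6), consider a cube $Q\subseteq[0,1]^{d^*}$ with center $z$ and side $\delta$, where
$$
n^{-\tau}\log n\le\delta\le8n^{-\tau}\log n. \tag{12}
$$
Put
$$
\Phi_z(x)=\exp\Big(-\frac{4\log K}{\delta^2}\sum_{i=1}^{d^*}(x^{(i)}-z^{(i)})^2\Big).
$$
Since $\log K\le c\log n$, we have $|\Phi_z|\le2$ on $\mathcal R^d$. For real $x$ with first $d^*$ coordinates $u$, we have $\Phi_z(x)\le1/K$ if $u\notin Q$, and $\Phi_z(x)\ge1/2$ if $\|u-z\|_\infty\le\delta/\log n$.

Suppose $G\in\mathcal G_n$ satisfies $|G(X_i)|\le n^{-20}$ whenever $U_i\notin Q$. For data in $E_n$, Theorem 3 and Lemma 1 a) show that, with conditional probability at least $1-n^{-2}$,
$$
\Big|\sum_{i:\,U_i\in Q}(\hat f(X_i)-Y_i)\,G(X_i)\Big|\le n^{-18}. \tag{13}
$$

**Proof of a).** Assume first that $d^*<d$.

In the *first step* we construct the graph and the process. The types are the triples $\nu=(j,k,l)\in\mathbb N^3$ with $2^{-l}\le b_{2^k-1}$. Set
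$$
D_\nu=2^k,\qquad\rho_\nu=\frac1{20(jkl)^2},\qquad q_\nu=2^{-l}\Big(\frac{\rho_\nu}{j^4}\Big)^{d^*}.
$$
Then (11) holds.

Place cubes of sides $\rho_\nu$ next to each other in $[0,1/4]\times[0,1]^{d^*-1}$. Split the cube of type $\nu$ into $2^{jd^*}$ cells of side $\delta_\nu=2^{-j}\rho_\nu$. In each cell take the concentric cube of side
$$
\eta_\nu=2^{-j}\pi_\nu^{1/d^*}<\delta_\nu/j^4 ,
$$
and call it a *site*. The sites of type $\nu$ have total volume $\pi_\nu$. On a site with center $z$ and side $\eta$ put
$$
\psi(u)=\eta^{r+1}\prod_{i=1}^{d^*}\Big(1-\frac{4(u^{(i)}-z^{(i)})^2}{\eta^2}\Big)^{r+1},
$$
and put $\psi=0$ off the sites.

Each bump is a $C^r$ function with $C^r$ norm at most $c\eta$. The supports are disjoint, and only finitely many sites have a side above any given positive number. So the sum of the bumps converges in $C^r$, and $\psi\in C^r$. Write $\Psi(u)=(u,\psi(u),0,\dots,0)$.

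The mark $V$ of an episode of type $\nu$ is uniform on the union of the sites of that type. Cut each of these sites along the first axis into $2^j$ slabs of equal width, and group the slabs into adjacent pairs. Let $V'$ be the translate of $V$ in the other slab of its pair. Then $V'$ has the law of $V$. The two points differ only in the first coordinate, by $2^{-j}\eta_\nu$.

If the episode $(\nu,t)$ governs time $i$, set $U_i=V'$ for $i=t$ and $U_i=V$ for $i>t$. If time $i$ is not governed, draw $U_i$ uniformly from the complement of all sites in $[0,1]^{d^*}$, using the private variable. By the choice of the volumes, $U_i$ is uniform on $[0,1]^{d^*}$. Set $X_i=\Psi(U_i)$. If we include $\varepsilon_i$ in the private variable, Lemma 8 gives stationarity and $\bar\beta_s\le b_s$.

In the *second step* we select a type for the sample size $n$. Let $s$ be the least positive integer with $b_s\le s/N_n$. Then $2\le s\le\lceil N_n\rceil\le n/2$ and $\Delta(N_n)\le2s/N_n$. Choose $k$ and $l$ such that
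$$
D=2^k\le s<2D,\qquad\frac D{8N_n}<2^{-l}\le\frac D{4N_n}.
$$
Minimality of $s$ gives $b_{D-1}>(D-1)/N_n\ge D/(2N_n)$. So $(j,k,l)$ is a type for every $j$. Moreover $2^{-l}\ge\Delta(N_n)/32$ and $k,l\le c\log n$.

Let $j$ be maximal with $\delta_{(j,k,l)}\ge n^{-\tau}\log n$. Put $\nu=(j,k,l)$, $\delta=\delta_\nu$ and $\eta=\eta_\nu$. Then (12) holds, $2^j\approx n^\tau$, and $j$ lies between two positive multiples of $\log n$. Since $\eta^{d^*}\ge\frac34\,2^{-l}(\delta/j^4)^{d^*}\gtrsim1/n$, we get
$$
\pi_\nu\gtrsim\Delta(N_n),\qquad n^{-2}\le\eta\le h_n,\qquad2^{-j}\eta\ge n^{-3}. \tag{14}
$$
The expected number of episodes which start in $\{1,\dots,n\}$ and have their mark in a given site of type $\nu$ is
$$
\mu=\frac{nq_\nu}D\,2^{-jd^*}=\frac{2^{-l}N_n}D\Big(\frac{n^\tau\delta}{j^4}\Big)^{d^*}.
$$
Thus $\mu\to0$ and $\mu\gtrsim1$.

In the *third step* we isolate a single visit. Fix a site of type $\nu$, with center $z$ and cell $Q$. For $1\le t<n$ let $\mathcal A_t$ be the event that

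- the episode $(\nu,t)$ occurs and its mark satisfies $\|V-z\|_\infty\le\eta/4$;
- no other episode covers $t$ or $t+1$;
- no other episode meeting $\{1,\dots,n\}$ has its mark in this site.

The events $\mathcal A_t$ are disjoint. By independence and Lemma 8,
$$
\mathbf P(\mathcal A_t)\ge2^{-d^*}\frac\mu n\Big(\frac12-2\mu\Big).
$$
So their union has probability $\gtrsim1$. On $\mathcal A_t$ the sample points in the site are $U_t=V'$ and $U_i=V$ for $i$ in a nonempty set $I$ not containing $t$. Let $\bar Y_I$ be the mean of the $Y_i$ with $i\in I$.

The noise is not constant, so there is $c_0>0$ with $\mathbf P\{|\varepsilon_t-y|\ge c_0\}\ge c_0$ for all real $y$. Condition on the episodes, the design and all noise variables except $\varepsilon_t$. On $\mathcal A_t$ we then have, with conditional probability at least $c_0$,
$$
|Y_t-\bar Y_I|\ge c_0. \tag{15}
$$

In the *fourth step* we show that the network fits both values. Consider
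$$
G_0(x)=\eta^{-r-1}x^{(d^*+1)}\Phi_z(x),\qquad G_1(x)=(x^{(1)}-z^{(1)})\,G_0(x).
$$
By (14), both are bounded by $cn^{2(r+1)}$ on $\mathcal R^d$. Since $d\ge2$, we have $K\ge n^{30(r+1)}$. Hence $G_0,G_1\in\mathcal G_n$, and both have modulus at most $n^{-20}$ at sample points with $U_i\notin Q$.

Both functions *vanish* at sample points which lie in $Q$ but outside the site, because $\psi=0$ there. On $\mathcal A_t$, moreover, $G_0\ge c$ at $\Psi(V)$ and at $\Psi(V')$. Put
$$
\zeta=|I|\,\big(\hat f(\Psi(V))-\bar Y_I\big)G_0(\Psi(V)),\qquad\zeta'=\big(\hat f(\Psi(V'))-Y_t\big)G_0(\Psi(V')).
$$
For $G_0$ and $G_1$, inequality (13) reads
$$
|\zeta+\zeta'|\le n^{-18},\qquad\big|(V^{(1)}-z^{(1)})\zeta+(V'^{(1)}-z^{(1)})\zeta'\big|\le n^{-18}.
$$
Since $|V^{(1)}-V'^{(1)}|\ge n^{-3}$, it follows that $|\zeta|,|\zeta'|\le2n^{-15}$. Together with (15) this gives
$$
|\hat f(\Psi(V))-\hat f(\Psi(V'))|\ge c_0-1/n. \tag{16}
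$$
The probability that $E_n$ or one of the two instances of (13) fails is at most $3n^{-2}$. So with probability $\gtrsim1$, uniformly over the sites, $E_n$, one of the $\mathcal A_t$ and (16) hold together.

In the *last step* we show that on this event the error is large on a substantial part of the site. The map $\Psi$ is polynomial on the site, and its image lies in a cube of side $\eta\le h_n$. By Lemma 3, $\hat f\circ\Psi$ is within $n^{-2}$ of a polynomial $g$ of degree at most $J=\lceil c\log n\rceil$ on the site. By (16) and Lemma 4,
$$
\frac{c_0}2\le|g(V)-g(V')|\le2^{-j}\eta\cdot\frac{2J^2}\eta\,\|g\|_\infty .
$$
Since $2^j\approx n^\tau$, this implies $\|g\|_\infty\ge4\kappa$. By Lemma 4 again, $|\hat f\circ\Psi|\ge\kappa$ on a part of the site of volume $\gtrsim\eta^{d^*}$. There $|m_n|=\kappa$, and so $|m_n-m|\ge1$. Summing over the sites of type $\nu$ and using (14), we obtain
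$$
R_n\gtrsim2^{jd^*}\eta^{d^*}=\pi_\nu\gtrsim\Delta(N_n).
$$

If $d^*=d$, take $X_i=U_i$, and at times which are not governed draw $U_i$ uniformly from $[1/2,1]\times[0,1]^{d-1}$. The marginal density is at most $2$. A cell now contains no sample points outside its site. So the same proof applies with $\Psi(u)=u$ and $G_0=\Phi_z$.

**Proof of b).** The types are the $k\in\mathbb N$, with $D_k=2^k$, $\rho_k=1/(8k^2)$ and $q_k=\rho_kb_{2^k-1}$. Every mark and every private variable consists of a uniform point of $[0,1]^{d^*}$ and an independent symmetric sign. Let $(U_i,\varepsilon_i)$ be the mark of the episode governing $i$, or the private variable if there is none. Set $X_i=(U_i,0,\dots,0)$. Lemma 8 applies.

The indices $1,\dots,n$ split into *groups*: the times governed by one episode form a group, and every other time is a group by itself. Given the groups, their points and signs are i.i.d. For $m=0$ the event $E_n$ always holds.

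Partition $[0,1]^{d^*}$ into cubes of side $\delta=1/\lfloor n^\tau/\log n\rfloor$. Fix one of them, $Q$, with center $z$. Let $n_Q$ be the number of $i\le n$ with $U_i\in Q$. Let $v_Q$ be the sum of $|I|^2$ over the groups $I$ whose point is within $\delta/\log n$ of $z$ in the maximum norm.

Condition on the groups and their points, and suppose $v_Q>0$. Then $\sum_{U_i\in Q}Y_i\Phi_z(X_i)$ is a Rademacher sum with variance at least $v_Q/4$. By the Paley–Zygmund inequality, its modulus is at least $\sqrt{v_Q}/4$ with probability at least $3/16$. If (13) also holds for $G=\Phi_z$, then at some sample point in $Q$
$$
|\hat f|\ge y:=\frac{\sqrt{v_Q}}{5n_Q}\in\Big[\frac1{5n},\frac15\Big].
$$
Apply Lemmas 3 and 4 on a subcube of $Q$ of side $h_n$ containing this point. They give $|m_n|\ge y/3$ on a part of $Q$ of volume $\gtrsim\delta^{d^*}$. With the convention $0/0=0$, it follows that
$$
R_n\gtrsim\sum_Q\delta^{d^*}\,\mathbf E\{v_Q/n_Q^2\}.
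$$

Now condition only on the groups, and consider a group $I$ with $|I|\le N_n+1$. It is counted in $v_Q$ with probability $(2\delta/\log n)^{d^*}\ge N_n/n$. Given that it is counted, $n_Q$ has mean at most $|I|+n\delta^{d^*}\lesssim N_n$. Jensen's inequality for $x\mapsto x^{-2}$ yields
$$
R_n\gtrsim\frac1{nN_n}\,\mathbf E\sum_{I:\,|I|\le N_n+1}|I|^2 .
$$

The times which are not governed contribute at least $3n/4$ to the expectation. For $2^k\le N_n+1$, the expected number of episodes of type $k$ inside $\{1,\dots,n\}$ is at least $nq_k2^{-k-1}$. Each of them governs on average at least $\frac34\,2^k$ times. By Jensen's inequality they contribute at least $cn2^kq_k$. Hence
$$
R_n\gtrsim\frac1{N_n}\Big(1+\sum_{k\ge1:\,2^k\le N_n+1}2^kb_{2^k-1}\Big)\ge\Gamma(N_n).
$$
The last step uses $b_s\le b_{2^k-1}$ for $2^k-1\le s\le2^{k+1}-2$.

**Proof of c).** In all examples $\mathbf P_X$ is at least $d^*$-dimensional Lebesgue measure on $[1/2,1]\times[0,1]^{d^*-1}\times\{0\}^{d-d^*}$. Put $J=\lceil\log n\rceil$, $\Omega=4\pi J/h_n$ and
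$$
m(x)=c'\,\Omega^{-p}\sin(\Omega x^{(1)}).
$$
For a small constant $c'>0$ this function is $(p,C)$-smooth and bounded by one.

Consider a segment of length $h_n$ in the flat set above, parallel to the first axis. It consists of $2J$ periods of $m$. On $E_n$, Lemma 3 shows that $\hat f$ is within $n^{-p-2}=o(\Omega^{-p})$ of a polynomial of degree at most $J$ on this segment. The polynomial does not change sign on at least $J$ of the periods. On a third of each such period, $m$ has the opposite sign and modulus at least $c'\Omega^{-p}/2$.

So $|m_n-m|\ge c'\Omega^{-p}/4$ on a sixth of the segment. Integration gives $R_n\ge c\,\Omega^{-2p}\gtrsim n^{-2p\tau}$. $\square$

### 4.6 Proofs of the corollaries

**Proof of Corollary 1.** Here $n^{-2p\tau}=1/N_n=n^{-2p/(2p+d^*)}$. By Theorems 1 and 2, (1) holds for all data in a) if and only if $\Delta(N_n)=O(N_n^{-1+\epsilon})$ for every $\epsilon>0$. In b) the same is true with $\Gamma$ in place of $\Delta$.

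If $b_s$ decays faster than every power, the choice $s=\lceil N_n^\epsilon\rceil$ gives this bound for $\Delta$. Conversely, assume the bound and let $0<\epsilon<1/2$. For all large $n$ there is $s\le N_n^\epsilon$ with $b_s\le N_n^{-1/2}$. Hence $b_{\lfloor N_n^\epsilon\rfloor}\le N_n^{-1/2}$. Since $\lfloor N_n^\epsilon\rfloor$ runs through all large integers, $b_s\le s^{-1/(2\epsilon)}$ for all large $s$. This proves a).

The bound for $\Gamma$ means that $\sum_{s<N}b_s=O(N^\epsilon)$ for every $\epsilon>0$. By monotonicity this is equivalent to $b_s=O(s^{-1+\epsilon})$ for every $\epsilon>0$. This proves b). $\square$

**Proof of Corollary 2.** The first claim follows from Theorems 1 a) and 2 a).

The data $(U_i,Y_i)$ have the same mixing coefficients, a regular design, and the regression function $m\circ\Psi$. Since $\psi\in C^r$ and $r\ge\lceil p\rceil$, this function agrees on $[0,1]^{d^*}$ with a $(p,C')$-smooth function for some $C'$. Condition (2) remains valid for the input dimension $d^*$, and $\Gamma(N_n)\lesssim1/N_n$ for $\gamma\ge1$. So Theorem 1 b) gives the second claim. $\square$

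## A Proofs of Lemmas 5 and 8

**Proof of Lemma 5.** We use the coupling lemma of Berbee (1979). Given random vectors $\xi,Z$ and an independent uniform variable $W$, it provides a function $Z^*$ of $(\xi,Z,W)$ which has the law of $Z$, is independent of $\xi$, and satisfies $\mathbf P\{Z\ne Z^*\}=\beta(\xi,Z)$.

Let $W_1,W_2,\dots$ be independent uniform variables, independent of everything else. Put $Z_i^*=Z_i$ for $i\le s$. For $i>s$ apply Berbee's lemma to $Z_i$, $W_i$ and
$$
\xi=(Z_1,W_1,\dots,Z_{i-s},W_{i-s}).
$$
The $W_j$ are independent of the data, so $\beta(\xi,Z_i)\le\beta_s\le b_s$. The variables $Z_1^*,\dots,Z_{i-s}^*$ are functions of $\xi$, so $Z_i^*$ is independent of them. $\square$

**Proof of Lemma 8.** For each type $\nu$, exactly $D_\nu$ possible episodes cover a given time. The time is therefore covered with probability at most $\sum_\nu q_\nu\le1/4$. Given that one of these episodes occurs, no other covers the time with probability at least $3/4$. This gives the bounds on $\pi_\nu$. Stationarity follows from the shift invariance of the construction.

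For $i\ge s$, define $\tilde Z_i$ like $Z_i$ after deleting all episodes which start at a time $t\le0$. Then $(\tilde Z_i)_{i\ge s}$ is independent of $(Z_i)_{i\le0}$. It coincides with $(Z_i)_{i\ge s}$ unless a deleted episode covers time $s$. By (11), this has probability at most
$$
\sum_{\nu:\,D_\nu>s}q_\nu\le b_s/4 .
$$
Replacing $(Z_i)_{i\ge s}$ by $(\tilde Z_i)_{i\ge s}$ thus changes both the joint law of past and future and the product of their laws by at most $b_s/4$ in total variation. Hence $\bar\beta_s\le b_s/2$. $\square$
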